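# Posterior Sampling Is Asymptotically Optimal in Risk-Averse Bandits with a Known Moment Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a risk-averse bandit problem, the arms are loss distributions ranked by a risk measure. When only a bound on their $(1+\epsilon)$-th moments is known, the lower bound on regret involves a Kullback–Leibler projection onto a set that is typically non-convex. An index built from this projection has been conjectured to attain the bound for the mean-CVaR criterion. In this paper we attain the bound, on every instance, for every law-invariant coherent risk measure that is finite on $L^{1+\epsilon}$. Our algorithm never computes the projection. It draws polynomially many distributions from a Dirichlet-process posterior conditioned on the moment bound, and evaluates the risk measure on them as a black box. One draw per arm, which is ordinary Thompson sampling, suffices when the risk measure is weakly continuous on the class. We give a coherent risk measure for which one draw does not suffice. The upper bound also holds for every weakly continuous criterion of scalar or vector losses, without convexity or monotonicity. It then matches the lower bound unless the projection value jumps at the optimal risk level. The main step, which may be useful elsewhere, shows that the expected posterior odds against a neighborhood of the truth decay exponentially, despite the heavy tails.**

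## I. Introduction

In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ unknown distributions, or *arms*, and suffers a loss sampled from it. Its regret is the number of pulls of each inferior arm, weighted by how much worse that arm is than the best. In finance, insurance and medicine, arms are often compared through a risk measure instead of the mean. Conditional value-at-risk (CVaR) is one choice. Spectral measures, expectiles and semideviations are others, and the coherent risk measures of [1] form the standard family. The same applications tend to produce heavy-tailed losses.

For the mean, the smallest possible coefficient of $\log T$ in the regret was identified in [2], [3]. It is attained under a known moment bound in [4], and on classes satisfying two concentration assumptions in [5]. The classes on which it is attainable are characterized in [6]. For bounded losses, a form of Thompson sampling that puts Dirichlet weights on the observations is optimal [7]. A variant that checks a moment condition on the reweighted sample is analyzed in [8], and Dirichlet-process priors are used for bandits in [9]. All of these results concern the mean. Even there, the optimality of Thompson sampling can depend on the prior [10].

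For risk measures, logarithmic regret is known in some generality [11], but optimal constants have been obtained only under light tails. Bounded losses with CVaR are treated in [12], and finite alphabets with a family of continuous criteria in [13]. The closest recent work is [14]. It states asymptotic optimality for continuous criteria when the arms have bounded densities and sub-Gaussian tails, and it lists atoms and heavy tails as open.

Our starting point is the work of Agrawal, Juneja and Koolen [15]. They consider a conic combination of mean and CVaR under a bound on the $(1+\epsilon)$-th moment, derive a lower bound, and conjecture that the associated index attains it. They identify two difficulties, both caused by the non-convexity of the projection: controlling its empirical version, and computing it. Their approach uses a finite-dimensional dual that comes from the particular form of CVaR.

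We show that sampling from a posterior removes both difficulties for a much wider family of criteria. Our prior is a Dirichlet process conditioned on the moment bound, and it does not depend on the risk measure.

- Ordinary Thompson sampling with this prior has logarithmic regret for every criterion that is weakly continuous on the class. Its constant is optimal unless the projection value jumps at the optimal risk level (Theorem 3).
- Keeping the best of polynomially many draws extends this to every law-invariant convex risk measure that is finite on $L^{1+\epsilon}$. For coherent ones no such jump occurs, so the lower bound is attained on every instance (Corollary 4).
- The extra draws cannot be dropped in general. For the mean-semideviation under a second-moment bound, a single draw can give nearly linear regret (Proposition 6).

The key estimate is an exponential bound on the *expected* posterior odds against a neighborhood of the true distribution. Posterior consistency does not give this: for a prior on two equivalent distributions, one of them the truth, the odds have constant expectation. Two facts make the bound possible here. First, suppressing an outlier $x$ costs the posterior a factor of order $|x|^{1+\epsilon}$, which the moment bound makes integrable. Second, the class is convex. Mixing a little of a well-fitting wrong distribution into the truth therefore gives a distribution that is close to the truth and inherits part of the fit.

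We borrow the regret decomposition of [16], and the reduction to finite partitions by Dirichlet aggregation from [7], [14]. Our two bounds on posterior probabilities are finite-sample relatives of the large deviation principle in [17].

*Roadmap:* Section II describes the model and the lower bound, and Section III presents the algorithm. Section IV gives its guarantees and derives them from four concentration inequalities. These are proved in Section V. Section VI concludes.

## II. Problem setup and Lower bound

Losses take values in a closed subset $\mathcal X$ of a Euclidean space. For a distribution $\eta$ on $\mathcal X$, write $\eta(f)=\int f\,d\eta$. Let $\phi:\mathcal X\to[0,\infty)$ be a known continuous function that has compact sublevel sets and vanishes at some point $x_0$. The arms belong to

$$\mathcal L:=\{\eta:\ \eta(\phi)\le 1\}.$$

This class is convex and weakly compact. We call it the *heavy-tailed class* when

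$$\mathcal X=\mathbb R,\qquad \phi(x)=|x|^p/B,\qquad p=1+\epsilon>1,$$

which is the setting of [15]. Other choices give bounded losses ($\mathcal X$ compact, $\phi=0$) or a sub-Gaussian class ($\phi(x)=e^{|x|^2/\sigma^2}-1$).

We metrize weak convergence by

$$d(\eta,\kappa):=\sup\{\eta(f)-\kappa(f):\ f:\mathcal X\to[0,1]\text{ is 1-Lipschitz}\}.$$

This distance is at most the total variation distance.

**Risk criteria:** Arms are ranked by a function $\rho:\mathcal L\to\mathbb R$, and smaller values are better. Continuity and lower semicontinuity refer to weak convergence within $\mathcal L$. We call $\rho$ *$\phi$-continuous* at $\eta$ if $\rho(\kappa^{l})\to\rho(\eta)$ whenever $\kappa^{l}\to\eta$ in $\mathcal L$ and also $\kappa^{l}(\phi)\to\eta(\phi)$. This is weaker than continuity.

A law-invariant *convex risk measure* on $L^p$ is a convex, monotone function of a random loss that depends only on its distribution and satisfies $\rho(X+c)=\rho(X)+c$. It is *coherent* if it is also positively homogeneous. Write $q_\eta$ for the quantile function of $\eta$ and $m(\eta)$ for its mean. The basic coherent example is CVaR at level $\pi\in(0,1)$:

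$$c_\pi(\eta)=\frac1{1-\pi}\int_\pi^1q_\eta(u)\,du=\min_{z\in\mathbb R}\Big\{z+\frac{\mathbb E_\eta(X-z)_+}{1-\pi}\Big\}.\tag{1}$$

We set $c_0=m$. The criterion $\alpha_1m+\alpha_2c_\pi$ of [15] is a positive multiple of a coherent risk measure that is finite on $L^1$.

**Regret:** Fix $\mu\in\mathcal L^K$, and let arm 1 be an optimal arm, not necessarily the only one. Put $\rho^*=\rho(\mu_1)$ and $\Delta_a=\rho(\mu_a)-\rho^*$. If $N_a(T)$ counts the pulls of arm $a$ in $T$ rounds, the expected regret is

$$\mathbb E(R_T)=\sum_a\Delta_a\,\mathbb E(N_a(T)).$$

Define

$$\mathrm{KL}_{\inf}(\eta,x):=\inf\{\mathrm{KL}(\eta,\kappa):\ \kappa\in\mathcal L,\ \rho(\kappa)\le x\}.$$

This is non-increasing in $x$. Its left limit $\mathrm{KL}_{\inf}(\eta,x-)$ is the same infimum under the constraint $\rho(\kappa)<x$. For each $\eta$, the two agree for all but countably many $x$. We use the convention $1/\infty=0$.

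**Theorem 1 (Lower bound; see [3], [13], [15]):** *Suppose an algorithm has $\mathbb E(R_T)=o(T^\gamma)$ for all $\gamma>0$ on every instance in $\mathcal L^K$. Then, for each sub-optimal arm $a$,*

$$\liminf_{T\to\infty}\frac{\mathbb E(N_a(T))}{\log T}\ge\frac1{\mathrm{KL}_{\inf}(\mu_a,\rho^*-)}.$$

This is the usual change of measure, in which $\mu_a$ is replaced by any $\kappa\in\mathcal L$ with $\rho(\kappa)<\rho^*$. The next lemma records the regularity that risk measures have automatically.

**Lemma 2:** *Let $\mathcal L$ be the heavy-tailed class, and let $\rho$ be a law-invariant convex risk measure that is finite on $L^p$.*

*(i) It is lower semicontinuous and $\phi$-continuous on $\mathcal L$. If it is finite on $L^{p_0}$ for some $1\le p_0<p$, it is continuous on $\mathcal L$.*

*(ii) If it is coherent, then $\mathrm{KL}_{\inf}(\eta,x-)=\mathrm{KL}_{\inf}(\eta,x)$ for all $\eta\in\mathcal L$ and $x<\rho(\eta)$.*

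*Proof:* A finite, monotone, convex function on $L^p$ is norm-continuous and subdifferentiable [18, Proposition 3.1]. In particular, it is lower semicontinuous in the weak topology of $L^p$.

(i) If $\kappa^l\to\eta$ in $\mathcal L$, the quantile functions converge almost everywhere and are bounded in $L^p(0,1)$. Hence they converge weakly in $L^p$ and in norm in $L^{p_0}$. They converge in norm in $L^p$ if the $p$-th moments converge. The three claims follow.

(ii) Take $\kappa\in\mathcal L$ with $\rho(\kappa)\le x$ and $\mathrm{KL}(\eta,\kappa)<\infty$. It is not a point mass, since otherwise $\eta=\kappa$. So $m(\kappa)>-b$, where $b=B^{1/p}$. For $\theta\in(0,1)$, let

$$\kappa'=(1-\theta)\kappa+\theta\delta_{-b}\in\mathcal L.$$

Since $\mathrm{KL}(\eta,\kappa')\le\mathrm{KL}(\eta,\kappa)-\log(1-\theta)$, it suffices to show that $\rho(\kappa')<\rho(\kappa)$.

For every $z$ we have $(-b-z)_+\le\mathbb E_\kappa(X-z)_+$, with equality only if the right side is zero. Use the minimizer for $\kappa$ in (1). This gives $c_\pi(\kappa')\le c_\pi(\kappa)$, with equality only if $c_\pi(\kappa)=\operatorname{ess\,sup}\kappa$. For $\pi=0$ the inequality is strict.

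Let $Z$ be a subgradient of $\rho$ at a random variable $Y'$ with law $\kappa'$. By coherence, $Z\ge0$, $\mathbb EZ=1$, and $\rho(Y)\ge\mathbb E(ZY)$ for all $Y$, with equality at $Y'$. The quantile function $q_Z$ is non-decreasing, so there is a probability measure $w$ on $[0,1)$ with

$$\int_0^1 q_Z\,q_\nu=\int c_\pi(\nu)\,w(d\pi)\qquad\text{for all }\nu\in\mathcal L.$$

The Hardy–Littlewood inequality and law invariance now give

$$\rho(\kappa')\le\int c_\pi(\kappa')\,w(d\pi)\le\int c_\pi(\kappa)\,w(d\pi)\le\rho(\kappa).$$

Equality throughout would imply $\rho(\kappa)\ge\operatorname{ess\,sup}\kappa\ge\operatorname{ess\,sup}\eta\ge\rho(\eta)>x$, a contradiction. ∎

## III. The algorithm: RA-TS

Let $Q$ be the law of a random distribution $\kappa_*$ on $\mathcal X$ with $\kappa_*(\phi)<\infty$ almost surely. Throughout, we require that for every compactly supported $\nu$ and every $\gamma>0$,

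$$Q\big(d(\kappa_*,\nu)<\gamma,\ \ \kappa_*(\phi)<\nu(\phi)+\gamma\big)>0.\tag{2}$$

Taking $\nu=\delta_{x_0}$ shows that $Q(\mathcal L)>0$.

Given samples $x_1,\dots,x_n$ from an arm, a *proposal* is the random distribution

$$\kappa=\frac{E_*\kappa_*+\sum_{i=0}^nE_i\delta_{x_i}}{E_*+\sum_{i=0}^nE_i}.\tag{3}$$

Here $\kappa_*\sim Q$, the variables $E_*,E_0,\dots,E_n$ are standard exponentials, and all are independent. The point $x_0$ is the zero of $\phi$. We write $w_*,w_0,\dots,w_n$ for the normalized weights and $\Pi_n$ for the law of $\kappa$ given the samples. A *draw* is a sample from $\Pi_n(\cdot\mid\mathcal L)$, obtained by generating proposals until one lies in $\mathcal L$.

The algorithm RA-TS takes as input $\phi$, $Q$, a routine that evaluates $\rho$, and positive integers $M_n$. It first pulls each arm once. In each later round $t$ it proceeds as follows.

1. For each arm, with $n$ denoting its current number of samples, it makes $M_n$ fresh independent draws.
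2. It takes the smallest value of $\rho$ among these draws as the *score* of that arm.
3. It pulls an arm $A_t$ with the smallest score.

**Choosing $Q$:** Let $H$ be a distribution with full support on $\mathcal X$ and $H(\phi)\le1/2$. There are two natural choices, and both have $Q(\mathcal L)\ge1/2$ by Markov's inequality.

The first is the Dirichlet process $\mathrm{DP}(H)$. Then $\Pi_n=\mathrm{DP}(H+\sum_{i=0}^n\delta_{x_i})$ is the posterior under the prior $\mathrm{DP}(H+\delta_{x_0})$ [19]. Thus RA-TS with $M_n=1$ is Thompson sampling for that prior conditioned on $\mathcal L$.

The second takes $\kappa_*$ to be the empirical distribution of a geometric number of samples from $H$. Every proposal then has finite support.

To check (2), approximate $\nu$ and $\nu(\phi)$ by an empirical distribution on $J$ points. Under either choice, with positive probability, $\kappa_*$ has $J$ atoms close to those points with weights close to $1/J$. For the Dirichlet process this follows from stick-breaking. There the remaining small mass multiplies an independent copy of $\kappa_*$, whose $\phi$-moment is finite.

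**Computing the score:** No optimization problem has to be solved. By Proposition 5(i) below, the expected number of proposals for one arm in round $t$ is at most

$$\sum_{n<t}\frac{141\,n(n+1)M_n}{Q(\mathcal L)}.$$

This is polynomial in $t$ for our choices of $M_n$. The bound is crude, but it does not depend on the instance, on $\rho$, or on the dimension.

## IV. Theoretical guarantees

**Theorem 3 (Regret bound):** *Let $\rho$ be lower semicontinuous on $\mathcal L$, and let $\mu\in\mathcal L^K$. Suppose that either*

*(a) $M_n=1$ and $\rho$ is continuous at $\mu_1$, or*

*(b) $M_n=n^4$ and $\rho$ is $\phi$-continuous at $\mu_1$.*

*Then every sub-optimal arm $a$ has $\mathrm{KL}_{\inf}(\mu_a,\rho^*)>0$, and RA-TS satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E(N_a(T))}{\log T}\le\frac1{\mathrm{KL}_{\inf}(\mu_a,\rho^*)}.$$

If the continuity hypothesis holds on all of $\mathcal L$, the regret is logarithmic on every instance, so Theorem 1 applies to RA-TS. The two bounds coincide unless $\mathrm{KL}_{\inf}(\mu_a,\cdot)$ jumps at $\rho^*$. With Lemma 2, this gives the following.

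**Corollary 4 (Asymptotic optimality):** *Let $\mathcal L$ be the heavy-tailed class, and let $\rho$ be any law-invariant coherent risk measure that is finite on $L^{1+\epsilon}$. On every $\mu\in\mathcal L^K$, RA-TS with $M_n=n^4$ attains the lower bound:*

$$\lim_{T\to\infty}\frac{\mathbb E(R_T)}{\log T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{KL}_{\inf}(\mu_a,\rho^*)}.$$

*The same holds with $M_n=1$ if $\rho$ is continuous on $\mathcal L$. In particular, it holds with $M_n=1$ for the mean and for every mean-CVaR criterion.*

Theorem 3 also covers criteria that are not coherent. Part (a) applies to the value-at-risk, defined as the lower $\pi$-quantile, when the $\pi$-quantile of $\mu_1$ is unique. By the argument of Lemma 2(i), part (a) applies to the mean-variance criterion when $p>2$, and part (b) when $p=2$.

The proof of Theorem 3 rests on the following inequalities. Here and below, $C$ and $c$ are positive constants that do not depend on $n$ or on the samples, and may change from line to line.

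**Proposition 5:** *Let $\eta\in\mathcal L$ and $r\in(0,1]$, and compute $\Pi_n$ from $n\ge1$ independent samples of $\eta$.*

*(i) The acceptance probability satisfies*

$$\mathbb E\big(1/\Pi_n(\mathcal L)\big)\le141\,n(n+1)/Q(\mathcal L).$$

*(ii) For $U=\{\kappa\in\mathcal L:\ d(\kappa,\eta)<r\}$,*

$$\mathbb E\left(\frac{\Pi_n(\mathcal L\setminus U)}{\Pi_n(U)}\right)\le Ce^{-cn}.$$

*(iii) For $V(\eta,r)=\{\kappa:\ d(\kappa,\eta)<r,\ \kappa(\phi)<\eta(\phi)+r\}$,*

$$\mathbb E\big(1/\Pi_n(V(\eta,r))\big)\le Cn^2.$$

*If $\eta$ has compact support, the left side is bounded uniformly over $n\ge0$.*

*(iv) If $\rho$ is lower semicontinuous and $0<J<\mathrm{KL}_{\inf}(\eta,y)$, there is $x>y$ such that*

$$\mathbb P\big(\Pi_n(\rho\le x\mid\mathcal L)>e^{-nJ}\big)\le Ce^{-cn}.$$

*Proof of Theorem 3:* The set $\{\kappa\in\mathcal L:\rho(\kappa)\le\rho^*\}$ is closed and excludes $\mu_a$. By Pinsker's inequality, $\mathrm{KL}_{\inf}(\mu_a,\rho^*)>0$. Fix $0<J<\mathrm{KL}_{\inf}(\mu_a,\rho^*)$, and take $x>\rho^*$ from Proposition 5(iv).

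Let $g_{b,n}=\Pi_n(\rho\le x\mid\mathcal L)$ be computed from the first $n$ samples of arm $b$. Given these samples, the score of arm $b$ is at most $x$ with probability $G_{b,n}=1-(1-g_{b,n})^{M_n}$. Bernoulli's inequality gives

$$G_{b,n}\le M_ng_{b,n},\qquad\frac{1-G_{b,n}}{G_{b,n}}\le\frac{1-g_{b,n}}{M_n\,g_{b,n}}.\tag{4}$$

Following [16], we split the pulls of arm $a$ after the first according to its score.

Suppose arm $a$ is pulled with a score above $x$. Then all scores exceed $x$. On the other hand, if the score of arm 1 is at most $x$ and all others exceed $x$, then arm 1 is pulled. The scores are independent given the past $\mathcal F_{t-1}$. Hence, with $n=N_1(t-1)$,

$$\mathbb P(A_t=a,\ \text{score of }a>x\mid\mathcal F_{t-1})\le\frac{1-G_{1,n}}{G_{1,n}}\,\mathbb P(A_t=1\mid\mathcal F_{t-1}).$$

When we sum over $t$, arm 1 is pulled at most once for each value of $n$.

Next consider pulls with a score at most $x$, and let $n=N_a(t-1)$. Rounds with $G_{a,n}\le1/T$ contribute at most one such pull in expectation. The other rounds contribute at most one pull for each $n$. Altogether,

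$$\mathbb E(N_a(T))\le2+\sum_{n\ge1}\mathbb E\Big(\frac{1-G_{1,n}}{G_{1,n}}\Big)+\sum_{n\ge1}\mathbb P\Big(G_{a,n}>\frac1T\Big).\tag{5}$$

By (4) and Proposition 5(iv), the last sum is at most

$$\#\{n:\ n^4e^{-nJ}>1/T\}+C=(1+o(1))\frac{\log T}{J}.$$

It remains to show that the first sum in (5) is finite. If $\rho$ is continuous at $\mu_1$, then $\rho<x$ on some ball $U$ around $\mu_1$ in $\mathcal L$. Finiteness then follows from (4) and Proposition 5(ii), for either choice of $M_n$. This settles case (a).

In case (b), recall that $\kappa\mapsto\kappa(\phi)$ is lower semicontinuous. If $\mu_1(\phi)=1$, weak convergence to $\mu_1$ within $\mathcal L$ therefore forces the moments to converge. Then $\rho$ is continuous at $\mu_1$, and the preceding argument applies.

If $\mu_1(\phi)<1$, the same semicontinuity and the $\phi$-continuity of $\rho$ give an $r$ such that $V(\mu_1,r)\subset\mathcal L$ and $\rho<x$ on $V(\mu_1,r)$. Thus $g_{1,n}\ge\Pi_n(V(\mu_1,r))$. By (4) and Proposition 5(iii), the $n$-th term of the sum is at most $Cn^2/n^4$.

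Letting $J$ increase to $\mathrm{KL}_{\inf}(\mu_a,\rho^*)$ completes the proof. ∎

The additional draws in (b) protect against a real failure of Thompson sampling.

**Proposition 6 (One draw is not always enough):** *Take the heavy-tailed class with $p=2$ and $B=1$, and the coherent risk measure $\rho(X)=\mathbb EX+\|(X-\mathbb EX)_+\|_2$. For every $\beta\in(0,1)$, there is a two-armed instance on which RA-TS with $M_n=1$ has $\mathbb E(R_T)\ge cT^{1-\beta}$ for all large $T$.*

*Proof:* Let arm 1 be non-negative, with $\mathbb EX^2\le1/100$ and $\mathbb P(X^2>y)=c_0y^{-1-\beta}$ for $y\ge1$, where $c_0>0$ is small. Then $\rho(\mu_1)\le1/5$. Let $\mu_2=\delta_{1/4}$, which is sub-optimal. Its samples are deterministic. By Lemma 2(i) and Proposition 5(iii), its score is below $2/5$ with probability at least some $c_1>0$, whatever its number of samples.

Consider the event that one of the first $n$ samples of arm 1 has its square in $[n/4,n/3]$, while the other squares sum to at most $n/50$. By independence and Markov's inequality, this has probability at least $cn^{-\beta}$ for large $n$. Given such samples, the following three things hold together with probability bounded away from zero:

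- The outlier receives a weight in $[1/n,2/n]$.
- The other samples contribute at most $1/10$ to the second moment of the proposal.
- $w_*\kappa_*(\phi)\le1/100$.

Indeed, the probability of the first tends to $e^{-1}-e^{-2}$. Given the first, the second has probability at least $4/5$ by Markov's inequality, and the probability of the third tends to one.

Such a proposal lies in $\mathcal L$. Since $\rho(X)\ge\|X_+\|_2-\|X_-\|_2$, its risk is at least $1/2-1/10=2/5$. So a score of arm 1 based on $n$ samples is at least $2/5$ with probability at least $cn^{-\beta}$.

For each $n\ge2$, generate in advance the score that arm 1 uses in the round after its $n$-th pull. Also toss an independent coin with success probability $c_1$, coupled so that success puts the score of arm 2 in that round below $2/5$. Let $Z$ count the $n\in[2,T/2]$ for which the former score is at least $2/5$ and the coin succeeds. Then $\mathbb EZ\ge cT^{1-\beta}$ for large $T$.

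If arm 1 is pulled $\lfloor T/2\rfloor$ times before round $T$, each counted $n$ produces a distinct pull of arm 2. Otherwise $N_2(T)\ge T/2$. In both cases $N_2(T)\ge Z$. ∎

## V. Concentration of the posterior

We now prove Proposition 5, starting from three lemmas. The first is a boundary-crossing bound for Dirichlet weights, of the kind used in [7], [8]. Its last step uses symmetric polynomials, as in the combination of e-values [20].

**Lemma 7:** *Let $y_1,\dots,y_n\ge0$ be independent with means at most one, where $n\ge1$, and let $y_0=0$. Let $P$ be the conditional probability, given the $y_i$, that $S:=\sum_{i=0}^nE_i(y_i-1)\le0$. Then $\mathbb E(1/P)\le141\,n(n+1)$.*

*Proof:* We use two facts about a non-zero linear combination of independent exponentials, both consequences of log-concavity [21, Section 5]. Its distribution function is log-concave, and the value of that function at the mean lies in $[1/e,1-1/e]$.

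Fix the $y_i$ and put $z_i=y_i-1$. If $\sum_iz_i\le0$, then $P\ge1/e$. Otherwise, since $z_0=-1$, the function $\psi(\lambda)=\sum_{i=0}^n\log(1+\lambda z_i)$ has a stationary point $\lambda\in(0,1)$.

Change measure by the density $e^{\psi(\lambda)-\lambda S}$. Under the new measure, $\lambda S$ has the law of $\sum_ia_iE_i$ with standard exponentials $E_i$, where

$$a_i=\frac{\lambda z_i}{1+\lambda z_i}<1,\qquad\sum_ia_i=0.$$

It has mean zero and standard deviation at most $\sum_i|a_i|\le2n$. Let $F$ be its distribution function. Cantelli's inequality gives $F(4n)\ge4/5$, so $F(4n)/F(0)\ge5/4$. By concavity of $\log F$,

$$\log\frac{F(0)}{F(-1)}\ge\frac{\log(5/4)}{4n}\ge\frac1{18n}.$$

Hence $F(0)-F(-1)\ge1/(19en)$, and

$$P\ge e^{-\psi(\lambda)-1}\big(F(0)-F(-1)\big)\ge\frac{e^{-\psi(\lambda)}}{141n}.$$

Let $\bar e_j$ be the average of the products of $j$ distinct terms among $y_1,\dots,y_n$, with $\bar e_0=1$. Then

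$$e^{\psi(\lambda)}\le\prod_{i=1}^n(1-\lambda+\lambda y_i)=\sum_{j=0}^n\binom nj\lambda^j(1-\lambda)^{n-j}\bar e_j\le\sum_{j=0}^n\bar e_j.$$

In both cases $1/P\le141n\sum_j\bar e_j$, and each $\bar e_j$ has mean at most one. ∎

**Partitions:** Let $0<\gamma<1/2$ and $R\ge1/\gamma$. A *$(\gamma,R)$-partition* consists of the tail cell $I_0=\{\phi>R\}$ and Borel cells $I_1,\dots,I_k$ that partition the compact set $\{\phi\le R\}$. Each of the latter has diameter at most $\gamma$, and $\phi$ varies by at most $\gamma$ on it.

Write $\kappa_j=\kappa(I_j)$, and let $\mathrm{tv}$ and $\mathrm{kl}$ denote the total variation distance and the KL divergence between vectors of cell probabilities. Every $\kappa\in\mathcal L$ has $\kappa_0\le\gamma$. Coupling within cells therefore gives

$$d(\eta,\kappa)\le\mathrm{tv}(\eta,\kappa)+2\gamma\qquad(\eta,\kappa\in\mathcal L).\tag{6}$$

Let $\hat\eta$ be the empirical distribution of $x_1,\dots,x_n$, and let $n_j=n\hat\eta_j$ be the counts. There are at most $(n+1)^k$ count vectors $\mathbf n$. In products over cells, factors with $n_j=0$ are omitted.

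**Lemma 8 (Upper bound):** *Fix a partition and $\lambda\in(0,1)$. There is $C$ such that, for all $n\ge1$, all samples and all Borel sets $F$ of distributions,*

$$\Pi_n(F)\le C\exp\Big(-\lambda n\inf_{\kappa\in F}\mathrm{kl}(\hat\eta,\kappa)\Big).$$

*Proof:* Let $W_j$ be the total weight of those of $x_1,\dots,x_n$ that lie in $I_j$. A proposal has $\kappa_j\ge W_j$. The non-zero $W_j$, together with $w_*+w_0$, are Dirichlet with parameters $(n_j)$ and 2. With $b=1-\lambda$,

$$\mathbb E\prod_jW_j^{-\lambda n_j}=\frac{\Gamma(n+2)}{\Gamma(bn+2)}\prod_j\frac{\Gamma(bn_j)}{\Gamma(n_j)}\le\frac{\Gamma(n)}{b^2\,\Gamma(bn)}\prod_j\frac{\Gamma(bn_j)}{\Gamma(n_j)}.$$

By Stirling's formula, $\Gamma(bz)/\Gamma(z)$ is within constant factors of $b^{bz}(e/z)^{\lambda z}$ for $z\ge1$. So the right side is at most $C\prod_j\hat\eta_j^{-\lambda n_j}$. Thus $e^{\lambda n\,\mathrm{kl}(\hat\eta,\kappa)}$ has mean at most $C$ under $\Pi_n$, and Markov's inequality finishes the proof. ∎

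The next lemma bounds the posterior probability of a neighborhood of $\nu$ from below by the likelihood of the counts under $\nu$, at a price proportional to $\phi(x_i)$ for each outlier.

**Lemma 9 (Lower bound):** *Fix a $(\gamma,R)$-partition. For a distribution $\nu$ on $\{\phi\le R\}$, let*

$$\mathcal N(\nu)=\Big\{\kappa:\ d(\kappa,\nu)\le5\gamma,\ \ \kappa(\phi)\le\frac{\nu(\phi)+3\gamma}{1-\gamma}\Big\}.$$

*There is $c>0$ such that, for all such $\nu$, all $n\ge1$ and all samples,*

$$\Pi_n(\mathcal N(\nu))\ge\frac{c\,(n-n_0)!}{\sqrt n}\prod_{j\ge1}\frac{\nu_j^{n_j}}{n_j!}\prod_{i:\,x_i\in I_0}\frac{\gamma}{6\phi(x_i)}.$$

*Proof:* Let $D$ be the union of the cells $I_j$, $j\ge1$, with $n_j=0$. Put $\nu^D=\nu(\cdot\mid D)$, or $\nu^D=\delta_{x_0}$ if $\nu(D)=0$. Impose the following independent conditions on (3).

1. For each $j\ge1$ with $n_j>0$, the $E_i$ of the samples in $I_j$ have their sum in $[(1-\gamma)n\nu_j,\ n\nu_j]$. Integrating the Gamma density shows that this has probability at least $\gamma e^{-n\nu_j}(n\nu_j)^{n_j}/n_j!$.
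2. For each $x_i\in I_0$, we have $E_i\le\gamma/\phi(x_i)$. This has probability at least $\gamma/(2\phi(x_i))$.
3. We have $E_0\le\gamma$ and $0\le E_*-n\nu(D)\le\gamma/(R+1)$. This has probability at least $ce^{-n\nu(D)}$.
4. We have $d(\kappa_*,\nu^D)<\gamma$ and $\kappa_*(\phi)<\nu^D(\phi)+\gamma$. This has probability at least $c$, uniformly in $\nu^D$. Indeed, the distributions on $\{\phi\le R\}$ have a finite $\gamma/2$-net for both $d$ and the $\phi$-moment, and (2) applies at each point of the net.

Multiply these probabilities. With $n'=n-n_0$, we have

$$e^{-n}n^{n'}\ge e^{-n_0}\,\frac{n'!}{e\sqrt n}.$$

Since $2e<6$, the product is at least the stated bound.

It remains to check that the conditions imply $\kappa\in\mathcal N(\nu)$. Let $\Lambda$ be the numerator of (3) divided by $n$. Comparing with $\nu$ on each occupied cell and on $D$ gives

$$\Lambda(\mathcal X)\ge1-\gamma,\qquad\Lambda(\phi)\le\nu(\phi)+3\gamma,\qquad\Lambda(f)\le\nu(f)+4\gamma$$

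for every 1-Lipschitz $f:\mathcal X\to[0,1]$. In the last two bounds, one $\gamma$ covers the approximation within the cells and on $D$, one covers the excess of $E_*$, and one covers the outliers. The atom at $x_0$ adds a further $\gamma$ for $f$ only. Finally, $\kappa=\Lambda/\Lambda(\mathcal X)$ satisfies $\kappa(f)\le\Lambda(f)+\gamma$ and $\kappa(\phi)\le\Lambda(\phi)/(1-\gamma)$. ∎

We use Lemma 9 in the following form. Let the samples come from $\eta$, and put

$$\tau=\frac6\gamma\,\eta(\phi\mathbf 1_{I_0}).$$

Suppose the cell probabilities of $\nu$ depend only on the counts. The counts $\mathbf n$ arise from $\binom n{n_0}(n-n_0)!/\prod_{j\ge1}n_j!$ assignments of samples to cells. Hence

$$\mathbb E\left(\frac{\mathbf 1\{\text{counts}=\mathbf n\}}{\Pi_n(\mathcal N(\nu))}\right)\le C\sqrt n\,\binom n{n_0}\tau^{n_0}\prod_{j\ge1}\Big(\frac{\eta_j}{\nu_j}\Big)^{n_j}.\tag{7}$$

*Proof of Proposition 5(i):* A proposal lies in $\mathcal L$ if $\kappa_*\in\mathcal L$ and $\sum_{i=0}^nE_i(\phi(x_i)-1)\le0$. These events are independent. Apply Lemma 7 with $y_i=\phi(x_i)$. ∎

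*Proof of Proposition 5(ii):* Put $s=r/4$ and $F=\mathcal L\setminus U$. Choose $\gamma<r/20$ such that $(1-r^2/8)^{2s}<1-4\gamma$. Since $\eta(\phi)<\infty$, we have $\tau\to0$ as $R\to\infty$. Choose $R\ge1/\gamma$ so large that $\tau\le1$ and

$$\vartheta:=\frac{1+\sqrt\tau}{1-4\gamma}\Big(1-\frac{r^2}8+\sqrt\tau\Big)^{2s}<1.$$

Fix a $(\gamma,R)$-partition and a count vector $\mathbf n$ of positive probability. If $\inf_{\kappa\in F}\mathrm{kl}(\hat\eta,\kappa)=\infty$, then $\Pi_n(F)=0$ by Lemma 8, and these counts contribute nothing. Otherwise, Lemma 8 with $\lambda=2s$ gives a $\kappa\in F$, depending only on $\mathbf n$, with $\kappa_j>0$ whenever $n_j>0$ and

$$\Pi_n(F)\le C\prod_{j\ge0}\Big(\frac{\kappa_j}{\hat\eta_j}\Big)^{2sn_j}.\tag{8}$$

We now mix this wrong distribution into the truth. Form $\nu$ by restricting

$$(1-4\gamma)\big((1-s)\eta+s\kappa\big)$$

to $\{\phi\le R\}$ and placing the missing mass at $x_0$. Then $\nu(\phi)\le1-4\gamma$ and $d(\nu,\eta)\le s+5\gamma$. Since $s+10\gamma<r$, it follows that $\mathcal N(\nu)\subset U$. Moreover,

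$$\nu_j\ge(1-4\gamma)\,\eta_j^{1-s}\kappa_j^s\qquad(j\ge1).$$

For the tail cell, use

$$\binom n{n_0}\tau^{n_0}\le(1+\sqrt\tau)^n\,\tau^{n_0/2}\le(1+\sqrt\tau)^n\,(\tau/\kappa_0)^{sn_0}.$$

Set $b_0=\tau$ and $b_j=\eta_j$ for $j\ge1$. Multiplying (7) by (8) gives

$$\mathbb E\left(\frac{\Pi_n(F)}{\Pi_n(U)}\,\mathbf 1\{\text{counts}=\mathbf n\}\right)\le C\sqrt n\,\Big(\frac{1+\sqrt\tau}{1-4\gamma}\Big)^n\prod_{j\ge0}\Big(\frac{\sqrt{b_j\kappa_j}}{\hat\eta_j}\Big)^{2sn_j}.$$

By the weighted arithmetic–geometric mean inequality, the last product is at most $\big(\sum_j\sqrt{b_j\kappa_j}\big)^{2sn}$. Since $\kappa\in F$, (6) gives $\mathrm{tv}(\eta,\kappa)\ge r/2$. Therefore

$$\sum_{j\ge0}\sqrt{b_j\kappa_j}\le\sqrt\tau+\sqrt{1-\mathrm{tv}(\eta,\kappa)^2}\le\sqrt\tau+1-\frac{r^2}8.$$

Each count vector thus contributes at most $C\sqrt n\,\vartheta^n$. Summing over the at most $(n+1)^k$ count vectors proves the claim. ∎

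*Proof of Proposition 5(iii):* Write $V=V(\eta,r)$.

*Compact support.* Suppose $\eta$ is supported on $\{\phi\le R_0\}$. Choose $s,\gamma>0$ so small that

$$s+5\gamma<r,\qquad\frac{\eta(\phi)+sR_0+3\gamma}{1-\gamma}<\eta(\phi)+r.$$

Take a $(\gamma,R)$-partition with $R\ge R_0$, so that $n_0=0$. For $\nu=(1-s)\eta+s\hat\eta$, we have $\mathcal N(\nu)\subset V$ and $\nu_j\ge\eta_j^{1-s}\hat\eta_j^s$. By (7),

$$\mathbb E\left(\frac{\mathbf 1\{\text{counts}=\mathbf n\}}{\Pi_n(V)}\right)\le C\sqrt n\,e^{-sn\,\mathrm{kl}(\hat\eta,\eta)}.\tag{9}$$

Let $\zeta=r/(8R)$. By Pinsker's inequality, the count vectors with $\sum_j|\hat\eta_j-\eta_j|>\zeta$ contribute a bounded total.

For the remaining count vectors, consider the weights $W_j$ from Lemma 8. Each has mean within $2/n$ of $\hat\eta_j$ and variance at most $1/n$. Also, $w_*\kappa_*(\phi)\to0$ in probability. So for all large $n$, uniformly over the samples, with probability at least $1/2$ we have

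$$\sum_j|W_j-\eta_j|\le2\zeta,\qquad w_*\kappa_*(\phi)\le\zeta.$$

On this event, $d(\kappa,\eta)\le2\zeta+\gamma$ and $\kappa(\phi)\le\eta(\phi)+\gamma+(2R+1)\zeta$, so $\kappa\in V$. These count vectors therefore contribute at most 2.

The finitely many smaller $n\ge1$ are covered by (9), and $\Pi_0(V)>0$ by (2). This proves the uniform bound.

*General case.* Choose $R_0\ge1$ with $\eta(\phi\mathbf 1\{\phi>R_0\})\le r/4$, and call a sample *large* if $\phi(x_i)>R_0$. Let $\eta'=\eta(\cdot\mid\phi\le R_0)$. Then $d(\eta',\eta)\le r/4$ and $\eta'(\phi)\le\eta(\phi)$.

Let $\kappa'$ be the proposal (3) with the large samples deleted, and consider the event

$$\mathcal E=\Big\{\sum_{i\text{ large}}w_i\phi(x_i)\le r/4\Big\}.$$

If $\mathcal E$ holds and $\kappa'\in V(\eta',r/2)$, then $\kappa\in V$. Given the samples, $\mathcal E$ and $\kappa'$ are independent, because normalized exponentials are independent of their sum.

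The conditional probability of $\mathcal E$ is at least the quantity $P$ of Lemma 7 for

$$y_i=(4/r)\,\phi(x_i)\,\mathbf 1\{x_i\text{ is large}\}.$$

Now condition on the indices and values of the large samples. This fixes $P$, and the other samples are independent with the compactly supported law $\eta'$. The first part gives $\mathbb E(1/\Pi_n(V))\le C\,\mathbb E(1/P)\le Cn^2$. ∎

*Proof of Proposition 5(iv):* Fix $J'$ with $J<J'<\mathrm{KL}_{\inf}(\eta,y)$. We claim that for some $\gamma$ and some $(\gamma,1/\gamma)$-partition,

$$\mathrm{kl}(\nu,\kappa)\ge J'\quad\text{whenever}\quad\mathrm{tv}(\nu,\eta)\le\gamma,\ \ \kappa\in\mathcal L,\ \ \rho(\kappa)\le y+\gamma.\tag{10}$$

Suppose not, and take counterexamples $(\nu^l,\kappa^l)$ with $\gamma_l\to0$. By compactness, we may assume that $\kappa^l\to\kappa\in\mathcal L$. Lower semicontinuity gives $\rho(\kappa)\le y$.

Collapse each cell of the $l$-th partition to one of its points. The image of $\nu^l$ is within $3\gamma_l$ of $\eta$, and the image of $\kappa^l$ is within $2\gamma_l$ of $\kappa^l$. The KL divergence between the two images is less than $J'$. Since KL is jointly lower semicontinuous under weak convergence [22], we get $\mathrm{KL}(\eta,\kappa)\le J'$. This contradicts the choice of $J'$, and proves (10).

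Set $x=y+\gamma$, and choose $\lambda<1$ with $\lambda J'>J$. By Hoeffding's inequality, $\mathrm{tv}(\hat\eta,\eta)\le\gamma$ except with probability $Ce^{-cn}$. When it holds, (10) and Lemma 8 give

$$\Pi_n(\rho\le x\mid\mathcal L)\le Ce^{-\lambda nJ'}/\Pi_n(\mathcal L).$$

This exceeds $e^{-nJ}$ only if $1/\Pi_n(\mathcal L)>e^{n(\lambda J'-J)}/C$. By part (i) and Markov's inequality, that event has exponentially small probability. ∎

## VI. Conclusion

Under a known moment bound, the regret lower bound is attained for every law-invariant coherent risk measure that is finite on $L^{1+\epsilon}$. For every weakly continuous criterion, it is attained at all risk levels where the projection value does not jump. One prior serves all these criteria. The non-convex projection appears only in the analysis, which relies on the convexity of the class of arms instead of any convexity of the criterion.

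Our regret guarantees are asymptotic, and the lower-order terms depend on the instance in a way that we have not quantified. Explicit finite-time bounds are a natural next step. We also leave open the smallest number of draws that suffices in Theorem 3(b), and the exact constant at a jump of $\mathrm{KL}_{\inf}$ for criteria that are not coherent.
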